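\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hatH}{\widehat{H}}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\bz}{\bar{\zeta}}
\newcommand{\avgj}{\frac1m\sum_{j=1}^m}
\newcommand{\avgi}{\frac1n\sum_{i=1}^n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
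\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\title{Sample Recycling for Nested Simulation\\ with Infinite-Variance Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Green nested simulation estimates a risk measure of a conditional expectation by reweighting one set of $m$ inner samples for each of $n$ outer scenarios. Zhang, Feng, Liu and Wang (2022) obtained a mean squared error (MSE) of order $m^{-1}+n^{-1}$ and central limit theorems, using second or fourth moments of the weighted output and, for nonsmooth risk functions, assumptions on several joint densities. We show that the critical moment is $3/2$, so the weighted output may have infinite variance. Under this moment and a condition on the output averaged over scenarios, we prove asymptotic normality and find the exact leading term of the MSE, after a clipping step if the risk function is unbounded. The results cover smooth Lipschitz risk functions, the hockey-stick function at almost every threshold, and the indicator function in smooth models. With only a moment of order $p<3/2$, no estimator based on the same inner samples can improve the worst-case MSE exponent $2-2p$, and sample recycling attains it. For the indicator function we also prove a central limit theorem at almost every threshold from a second moment, without any smoothness.\\
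\emph{Key words}: nested simulation, likelihood ratio method, infinite variance, central limit theorem, minimax lower bound
\end{abstract}

\section{Introduction}\label{sec:intro}

Many risk measures take the form
\begin{equation}\label{eq:rho}
\rho=\E[g(L(X))],\qquad L(x)=\int H(x,y)f(y|x)\dd y .
\end{equation}
Here $X$ is a scenario at the risk horizon, $f(\cdot|x)$ is the conditional density of the later evolution of the risk factors, $H$ is the discounted loss, and $g$ is the risk function. An indicator $g$ gives an exceedance probability, a hockey-stick $g$ gives the expected excess loss behind conditional value-at-risk, and a quadratic $g$ gives a tracking error.

Standard nested simulation draws fresh inner samples in every scenario. With $\Gamma$ inner samples in total, its best MSE is of order $\Gamma^{-2/3}$ \citep{GJ10}. One line of work improves this by allocating samples adaptively or over several levels \citep{BDM11,GH19}. Another pools information across scenarios through regression or kernel smoothing \citep{BDM15,HJL17}.

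A third line pools through likelihood ratios, as in the green simulation of \citet{FS17}. \citet{ZLW17} obtain the rate $\Gamma^{-1}$ with a stochastic mesh. \citet{FS20} optimize the sampling and pooling decisions and give weight zero to likelihood ratios with infinite variance. \citet{FL21} recycle samples from reference scenarios. Our starting point is the green nested simulation (GNS) estimator of \citet{ZFLW22}, which uses the same $m=\Gamma$ inner samples in all $n$ scenarios. Their Theorem~4.4 bounds its MSE by $\cO(m^{-1}+n^{-1})$, and their Theorems~4.7 and~4.10 are central limit theorems (CLTs). CLTs with a similar two-part variance are known for simulated likelihood with shared draws, under empirical process conditions \citep{SG07,AGHL15}.

The analysis of \citet{ZFLW22} starts from an error of order $m^{-1/2}$ in each scenario. This asks one sampling density to serve all scenarios well, which is demanding. In their first experiment the likelihood ratio has moments only up to order about $2.04$, and with exponential tails for the scenarios its variance can be infinite (Section~\ref{sec:examples}). We show that such accuracy in each scenario is unnecessary. Write $\hatH$ for the likelihood-ratio-weighted output. Our contributions are the following.
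\begin{enumerate}
\item We prove the CLT and the expansion $\MSE=\sigma_1^2/n+\sigma_2^2/m+o(m^{-1}+n^{-1})$ under a moment of order $3/2$ (Theorems~\ref{thm:MSE} and~\ref{thm:CLT}). For unbounded $g$ and infinite variance, the MSE statement concerns a clipped estimator. The CLT concerns the original one.
\item We show that $3/2$ is critical. For a class of convex risk functions, the canonical rate holds if and only if $\P(|\hatH|>t)=\cO(t^{-3/2})$ (Theorem~\ref{thm:iff}). Below $3/2$ we prove a lower bound for all estimators, and its exponent is matched by GNS (Theorem~\ref{thm:minimax}).
\item For the indicator function, we prove the CLT at almost every threshold in every model with $\E\hatH^2<\infty$. We also give a confidence interval that needs no smoothing parameter.
\end{enumerate}
Table~\ref{tab:compare} compares the hypotheses. The indicator CLT needs a new argument even when all moments are finite. Assumption~4.3 of \citet{ZFLW22} calls for a joint density of $(X,L(X))$, which cannot exist because this pair lies on the graph of $L$. Their proof also leaves one Taylor remainder untreated.

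\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Risk function & \citet{ZFLW22} & This paper\\
\midrule
Smooth and Lipschitz & moment $4$ & moment $3/2$\\
Smooth, quadratic growth & moment $4$ & moment $8/5$ if $n=\cO(m)$, otherwise $2$\\
Hockey-stick & moment $2$, joint densities & moment $3/2$ at a.e.\ threshold, or\\
 & & moment $2$ at every non-atom of $L$\\
Indicator & three density assumptions & moment $3/2$ in smooth models, or\\
 & & moment $2$ at a.e.\ threshold\\
\bottomrule
\end{tabular}
\caption{Moments of $\hatH$ used for the CLT. The full hypotheses are Assumptions~\ref{as:A}--\ref{as:D}.}
\label{tab:compare}
\end{table}

Section~\ref{sec:setting} sets up the estimator. Section~\ref{sec:inner} studies the inner error averaged over scenarios, and Section~\ref{sec:risk} contains the main results. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

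\section{The Sample Recycling Approach}\label{sec:setting}

\subsection{The Estimator}

Scenarios and inner samples take values in Euclidean spaces, and densities are taken with respect to a fixed $\sigma$-finite measure. Let $\ft$ be a sampling density. We assume that, for every $x$, the function $H(x,\cdot)f(\cdot|x)$ is integrable and vanishes where $\ft$ does. Put
\[
w(x,y)=f(y|x)/\ft(y),\qquad \hatH=Hw,\qquad \xi(x,y)=\hatH(x,y)-L(x).
\]
From now on $X$ and $Y\sim\ft$ are \emph{independent}, so $\E\xi(x,Y)=0$ for every $x$. We write $L,\hatH,\xi,w$ for the values at $(X,Y)$. The symbols $\E_X$ and $\P_X$ denote integration over $X$ alone, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. We always assume $\E|\hatH|<\infty$ and $\E g(L)^2<\infty$.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent copies of $X$ and $Y$. The GNS estimator is
\[
\rho_{mn}=\avgi g(L_m(X_i)),\qquad L_m(x)=\avgj\hatH(x,Y_j).
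\]
If $g$ is unbounded and $\E\hatH^2=\infty$, its MSE can be infinite for all $m$ and $n$. For statements about the MSE we therefore also use
\[
\brho_{mn}=\avgi c_m\big(g(L_m(X_i))\big),\qquad c_m(z)=\max\{-m,\min\{z,m\}\}.
\]
This is in the spirit of truncated importance sampling \citep{Io08}, but the weights are left unchanged. For bounded $g$ the two estimators coincide once $m$ is large.

\subsection{Moment Conditions}

For an exponent $p\in(1,3/2]$, our basic condition is
\begin{equation}\label{eq:M}
\E|\hatH|^p<\infty\qquad\text{and}\qquad \E\big[(\E_X|\hatH(X,Y)|)^2\big]<\infty .
\end{equation}
Both parts follow from $\E\hatH^2<\infty$. The second part is much weaker than that, because it averages over scenarios before squaring. Let $\bar f(y)=\E_Xf(y|X)$ be the marginal density of the inner sample in the original model, and suppose $\ft\ge c\bar f$ for some $c>0$. This covers $\ft=\bar f$, the choice in the experiments of \citet{ZFLW22}, and defensive mixtures \citep{He95}. The Cauchy--Schwarz inequality gives
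\[
\E\big[(\E_X|\hatH|)^2\big]
\le\int\frac{\bar f(y)}{\ft(y)}\,\E_X[H(X,y)^2f(y|X)]\dd y
\le \frac1c\,\E_X\!\int H(X,y)^2f(y|X)\dd y .
\]
So in this case it suffices that the \emph{unweighted} loss has finite variance in the original model.

\section{Asymptotic Analysis for the Conditional Expectation Estimator}\label{sec:inner}

Let $\Delta_m=L_m(X)-L(X)$. Under a moment of order $p$, we can only guarantee that $\Delta_m$ is $o(m^{1/p-1})$ in $L^p$. For $p=3/2$ this is $o(m^{-1/3})$. However, the linear part of the error in $g(L_m)$ gets averaged over scenarios. The nonlinear part turns out to be controlled by $\min\{|\Delta_m|,|\Delta_m|^p\}$, whose mean is $o(m^{1-p})$. This is $o(m^{-1/2})$ at $p=3/2$.

To treat the indicator function we need these bounds for outputs that are themselves functions. Let $W$ be a random element independent of the inner samples, and let $\beta$ be a $\sigma$-finite measure. Let $\zeta(W,Y)(v)$ be jointly measurable, with mean zero in $Y$ for almost every $(W,v)$. Write $\|\cdot\|$ for the norm of $L^p(\beta)$ in the variable $v$, and put $\bz_m=\avgj\zeta(W,Y_j)$. The basic example is the scalar one: $W=X$, $\zeta=\xi$ and $\bz_m=\Delta_m$.

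\begin{lemma}\label{lem:mean}
If $1<p<2$ and $\E\|\zeta\|^p<\infty$, then $\E\|\bz_m\|^p\le 2m^{1-p}\E\|\zeta\|^p$ and $\E\|\bz_m\|^p=o(m^{1-p})$.
\end{lemma}

Lemma~\ref{lem:mean} is a routine consequence of the inequality of \citet{vBE65}. The next lemma shows that averaging over $W$ restores a small variance.

\begin{lemma}\label{lem:var}
In the setting of Lemma~\ref{lem:mean}, suppose $\E[(\E_W\|\zeta\|)^2]<\infty$. Let $\eta(W,t)\in[0,c]$ be measurable and nondecreasing in $t>0$, with $\eta(W,0+)=0$ almost surely. Then
\[
V_m=\E_W\int_0^{\|\bz_m\|}\eta(W,t)\dd t
\]
satisfies $\Var[V_m]\le c^2m^{-1}\E[(\E_W\|\zeta\|)^2]$ and $\Var[V_m]=o(m^{-1})$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:inner}. For $\eta(t)=p\min\{1,t^{p-1}\}$, the integral $\int_0^z\eta$ lies between $\min\{z,z^p\}$ and $z^p$. Since $\E V_m^2=(\E V_m)^2+\Var[V_m]$, we obtain the following.

\begin{proposition}\label{prop:inner}
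If $1<p\le3/2$, $\E\|\zeta\|^p<\infty$ and $\E[(\E_W\|\zeta\|)^2]<\infty$, then
\[
\Big\|\,\E_W\min\{\|\bz_m\|,\|\bz_m\|^p\}\Big\|_2=o(m^{1-p}).
\]
In particular, \eqref{eq:M} implies $\big\|\E_X\min\{|\Delta_m|,|\Delta_m|^p\}\big\|_2=o(m^{1-p})$.
\end{proposition}

\section{Asymptotic Analysis for the Risk Estimator}\label{sec:risk}

We consider four settings. Each comes with a function $\psi$, which measures the influence of one inner sample on the estimator. In all four, $\psi(Y)$ is centered and square integrable.

\paragraph{Lipschitz functions.} Where $g$ is differentiable at $\ell$, define
\[
r(\ell,\delta)=g(\ell+\delta)-g(\ell)-g'(\ell)\delta,\qquad \kappa(\ell)=\sup_{\delta\ne0}|r(\ell,\delta)|/|\delta|^p .
\]

\begin{assumption}\label{as:A}
Condition \eqref{eq:M} holds. The function $g$ is $\Lambda$-Lipschitz and is almost surely differentiable at $L$. Either $\E[\kappa(L)|\xi|^p]<\infty$ (with $\infty\cdot0=0$) or $\E\xi^2<\infty$. We set $\psi(y)=\E_X[g'(L)\xi(X,y)]$.
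\end{assumption}

If $g$ and $g'$ are both Lipschitz, then $\kappa$ is bounded and the assumption reduces to \eqref{eq:M}. For the hockey-stick function $g(z)=(z-x_0)^+$ we have $|r(\ell,\delta)|\le|\delta|\1\{|\delta|\ge|\ell-x_0|\}$, so $\kappa(\ell)\le|\ell-x_0|^{1-p}$. The integral of this bound over $x_0$ in a bounded interval is bounded uniformly in $\ell$. By Fubini's theorem, \eqref{eq:M} therefore implies Assumption~\ref{as:A} for Lebesgue-almost every $x_0$. A given $x_0$ is covered if the density of $L$ and $\E[|\xi|^p\mid L]$ are bounded near $x_0$, or if $\E\hatH^2<\infty$ and $\P(L=x_0)=0$.

\paragraph{The indicator function in a smooth model.} Here we ask that, near the threshold, the loss can serve as one coordinate of the scenario. The variable $W$ holds the other coordinates.

\begin{assumption}\label{as:B}
Condition \eqref{eq:M} holds and $g(z)=\1\{z\ge x_0\}$. There are constants $a,K>0$, a random element $W$, and measurable maps giving a scenario $\Phi(u,W)$ and a number $q(u,W)\in[0,K]$ for $|u|\le a$, with the following properties.
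\begin{enumerate}[label=(\Roman*)]
\item We have $L(\Phi(u,W))=x_0+u$ and $|q(u,W)-q(0,W)|\le K|u|^{1/2}$. For all measurable $h\ge0$,
\[
\E[h(X);|L-x_0|\le a]=\E\int_{-a}^a h(\Phi(u,W))\,q(u,W)\dd u .
\]
\item The function $\zeta(W,Y):u\mapsto\xi(\Phi(u,W),Y)$ is absolutely continuous. It satisfies $\E\|\zeta\|^p<\infty$ and $\E[(\E_W\|\zeta\|)^2]<\infty$ for the norm
\begin{equation}\label{eq:norm}
\|z\|^p=|z(0)|^p+\int_{-a}^a|z'(v)|^p\,|v|^{-1/4}\dd v .
\end{equation}
\end{enumerate}
We set $\psi(y)=\E_W[q(0,W)\,\zeta(W,y)(0)]$.
\end{assumption}

A simple example is the \emph{additive model}. Let $X=(U,W)$, where $U$ is independent of $W$, has finite variance, and has a bounded Lipschitz density $f_U$. Let $w$ depend on the scenario only through $W$, and let $H=U+h(Y)$ with $h$ bounded. Then $L=U+\ell(W)$ with $\ell$ bounded. Take $\Phi(u,W)=(x_0+u-\ell(W),W)$ and $q(u,W)=f_U(x_0+u-\ell(W))$. Then $\|\zeta\|\le C(1+w)$, so Assumption~\ref{as:B} holds at every threshold as soon as $\E w^p<\infty$ and $\E[(\E_Ww)^2]<\infty$.

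\paragraph{The indicator function without smoothness.} Let $\cH$ be the separable Hilbert space of centered functions in $L^2(\ft)$.

\begin{assumption}\label{as:C}
We have $g(z)=\1\{z\ge x_0\}$, and for a given $s\ge2$:
\begin{enumerate}[label=(\Roman*)]
\item $\sup_{h>0}h^{-1}\E[1+|\xi|^s;|L-x_0|\le h]<\infty$;
\item as $h\downarrow0$, the two finite measures $h^{-1}\P\big(\xi(X,\cdot)\in\cdot\,,\ 0<\pm(L-x_0)\le h\big)$ on $\cH$ converge weakly to a common limit $\nu$.
\end{enumerate}
We set $\psi=\int e\,\nu(\mathrm{d}e)$, a Bochner integral in $\cH$.
\end{assumption}

Once a moment is finite, this assumption only excludes a null set of thresholds.

\begin{lemma}\label{lem:ae}
If $\E|\hatH|^s<\infty$ with $s\ge2$, then Assumption~\ref{as:C} holds for Lebesgue-almost every $x_0$, with $\psi=f_L(x_0)\,\E[\xi(X,\cdot)\mid L=x_0]$. Here $f_L$ is the density of the absolutely continuous part of the law of $L$.
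\end{lemma}

\paragraph{Smooth functions of quadratic growth.}

\begin{assumption}\label{as:D}
The derivative $g'$ is Lipschitz, $\E|g'(L)\xi|^{4/3}<\infty$, and $\psi(y)=\E_X[g'(L)\xi(X,y)]$ satisfies $\E\psi(Y)^2<\infty$. Either $\E\xi^2<\infty$, or $\E|\xi|^{8/5}<\infty$ and $n=\cO(m)$.
\end{assumption}

In each setting we compare $\rho_{mn}-\rho$ with the linear statistic
\[
S_{mn}=\avgi\big(g(L(X_i))-\rho\big)+\avgj\psi(Y_j).
\]
For continuous $g$, this is the projection of the two-sample U-statistic used by \citet{ZFLW22}. Put
\[
\sigma_1^2=\Var[g(L)],\quad\sigma_2^2=\E\psi(Y)^2,\quad
\sigma_{mn}^2=\E S_{mn}^2=\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m},\quad \tau_{mn}^2=\frac1n+\frac1m .
\]
The main step concerns the error that remains with infinitely many scenarios,
\[
R_m=\E_Xg(L_m(X))-\rho-\avgj\psi(Y_j).
\]

\begin{proposition}\label{prop:lin}
Under Assumption~\ref{as:A} or~\ref{as:B}, $\|R_m\|_2=o(m^{1-p})$. Under Assumption~\ref{as:C}, $\|R_m\|_1=o(m^{-1/2})$ if $s=2$, and $\|R_m\|_2=o(m^{-1/2})$ if $s>2$.
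\end{proposition}

Lemma~\ref{lem:ae} and Proposition~\ref{prop:lin} are proved in Appendix~\ref{app:lin}.

\subsection{Asymptotic Bias, Variance, and Mean Squared Error}\label{sec:MSE}

Let $d_m(x)=c_m(g(L_m(x)))-g(L(x))$. Then
\begin{equation}\label{eq:dec}
\brho_{mn}-\rho-S_{mn}=R_m+\avgi\big(d_m(X_i)-\E_Xd_m\big)+\E_X\big[c_m(g(L_m))-g(L_m)\big].
\end{equation}
Given the inner samples, the middle term is an average of centered i.i.d.\ variables. Its second moment is therefore at most $\E d_m^2/n$.
\begin{itemize}
\item For the indicator function, the last term of \eqref{eq:dec} vanishes. Both Assumptions~\ref{as:B} and~\ref{as:C} give $\P(L=x_0)=0$. Since $L_m\to L$ almost surely, $\E d_m^2\to0$.
\item Under Assumption~\ref{as:A}, we have $|d_m|\le(|g(L)|-m)^++\min\{\Lambda|\Delta_m|,2m\}$. By Lemma~\ref{lem:mean},
\[
\E d_m^2\le o(1)+2(2m)^{2-p}\Lambda^p\,\E|\Delta_m|^p=o(m^{3-2p}).
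\]
For $m\ge2\Lambda$, the last term of \eqref{eq:dec} is bounded in absolute value by
\begin{align}
\E_X(|g(L_m)|-m)^+&\le\E(|g(L)|-m/2)^++\E_X(\Lambda|\Delta_m|-m/2)^+\nonumber\\
&\le\frac{\E g(L)^2}{2m}+\Lambda\,\E_X\min\{|\Delta_m|,|\Delta_m|^p\}.\label{eq:clip}
\end{align}
This is $o(m^{1-p})$ in $L^2$ by Proposition~\ref{prop:inner}. If $\E\hatH^2<\infty$, we may instead replace $c_m$ by the identity. The last term then vanishes and $\E d_m^2\le\Lambda^2\E\xi^2/m$.
\end{itemize}
With Proposition~\ref{prop:lin}, this shows that
\begin{equation}\label{eq:L2}
\|\brho_{mn}-\rho-S_{mn}\|_2=o\big(m^{3/2-p}\,\tau_{mn}\big)\quad\text{as $m\to\infty$, uniformly in $n$}.
\end{equation}
This holds under Assumption~\ref{as:A} or~\ref{as:B}, and also under Assumption~\ref{as:C} with $s>2$, where we read $p=3/2$.

When $g'$ is Lipschitz we use a second decomposition. Let $k(x,y)=g'(L(x))\xi(x,y)-\psi(y)$, which has mean zero in each argument. Then
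\begin{equation}\label{eq:dec2}
\rho_{mn}-\rho-S_{mn}=U_{mn}+Q_{mn},
\end{equation}
where
\[
U_{mn}=\frac1{mn}\sum_{i,j}k(X_i,Y_j),\qquad Q_{mn}=\avgi r\big(L(X_i),\Delta_m(X_i)\big).
\]
If $\E\hatH^4<\infty$, then $\E U_{mn}^2=\E k^2/(mn)<\infty$ and $\|Q_{mn}\|_2\le C\|\Delta_m\|_4^2=\cO(m^{-1})$. So the left side of \eqref{eq:dec2} is $o(\tau_{mn})$ in $L^2$.

Finally, $\E S_{mn}=0$, and the bias of either estimator does not depend on $n$. We have proved the following theorem.

\begin{theorem}\label{thm:MSE}
Suppose Assumption~\ref{as:A} or~\ref{as:B} holds with $p=3/2$, or Assumption~\ref{as:C} holds with $s>2$. Then, as $m\to\infty$ and uniformly in $n$, we have $\Bias[\brho_{mn}]=o(m^{-1/2})$ and
\[
\MSE(\brho_{mn})=\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m}+o\Big(\frac1n+\frac1m\Big),
\]
and $\Var[\brho_{mn}]$ has the same expansion. These statements hold for $\rho_{mn}$ as well if, in addition, $g$ is bounded or $\E\hatH^2<\infty$. They also hold for $\rho_{mn}$ whenever $g'$ is Lipschitz and $\E\hatH^4<\infty$.

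If Assumption~\ref{as:A} or~\ref{as:B} holds with $1<p<3/2$, then $\MSE(\brho_{mn})=o(m^{2-2p})$ for $n\ge m$.
\end{theorem}

Theorem~\ref{thm:MSE} contains the smooth and hockey-stick cases of Theorem~4.4 in \citet{ZFLW22}. Their indicator case is recovered at the end of Appendix~\ref{app:lin}, without their Assumption~4.2.

If we use the explicit bounds in Lemmas~\ref{lem:mean} and~\ref{lem:var}, the proof of the last statement gives $\MSE(\brho_{mn})\le Cm^{2-2p}$ for $n\ge m$. The constant depends only on $\E g(L)^2$ and on the constants and moments in the assumption. We use this uniformity in Theorem~\ref{thm:minimax}.

\subsection{Central Limit Theorem and Confidence Intervals}

\begin{theorem}\label{thm:CLT}
Suppose Assumption~\ref{as:A} or~\ref{as:B} holds with $p=3/2$, or Assumption~\ref{as:C} holds with $s=2$, or Assumption~\ref{as:D} holds. Then $\rho_{mn}-\rho=S_{mn}+o_P(\tau_{mn})$ as $\min\{m,n\}\to\infty$. If $\sigma_1,\sigma_2>0$, then
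\[
\frac{\rho_{mn}-\rho}{\sigma_{mn}}\xrightarrow{d}\cN(0,1).
\]
\end{theorem}

\begin{proof}
Under Assumption~\ref{as:A}, \eqref{eq:clip} gives $\E|\rho_{mn}-\brho_{mn}|=o(m^{-1/2})$. Under Assumption~\ref{as:B} the two estimators are equal. In both cases the expansion follows from \eqref{eq:L2}. Under Assumption~\ref{as:C}, it follows from \eqref{eq:dec}, $\E d_m^2\to0$ and $\|R_m\|_1=o(m^{-1/2})$.

Under Assumption~\ref{as:D} we use \eqref{eq:dec2}. Apply Lemma~\ref{lem:mean} with exponent $4/3$, first to the sum over $i$ given the inner samples and then to the sum over $j$. This gives $\E|U_{mn}|^{4/3}=n^{-1/3}o(m^{-1/3})$. Hence $\|U_{mn}\|_{4/3}=o((mn)^{-1/4})=o(\tau_{mn})$. If $\E\xi^2<\infty$, then $\E|Q_{mn}|=\cO(m^{-1})$. Otherwise, Lemma~\ref{lem:mean} with exponent $8/5$ gives
\[
|Q_{mn}|\le\frac Cn\sum_i\Delta_m(X_i)^2\le\frac Cn\Big(\sum_i|\Delta_m(X_i)|^{8/5}\Big)^{5/4}=o_P(n^{1/4}m^{-3/4}),
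\]
which is $o_P(m^{-1/2})$ for $n=\cO(m)$.

The two averages in $S_{mn}$ are independent and each obeys the classical CLT. Passing to subsequences along which $n/(m+n)$ converges shows that $S_{mn}/\sigma_{mn}\xrightarrow{d}\cN(0,1)$. Since $\sigma_{mn}\ge\min\{\sigma_1,\sigma_2\}\tau_{mn}$, the remainder is negligible.
\end{proof}

The linear expansion justifies the method of sectioning \citep{AG07}. Fix an integer $b\ge2$ dividing $m$ and $n$, and split the scenarios and the inner samples into $b$ equal batches each. Let $\rho^{(l)}$ be the GNS estimator built from the $l$th batch of both, and let $\hat s^2$ be the sample variance of $\rho^{(1)},\dots,\rho^{(b)}$. No new evaluation of $\hatH$ is needed.

\begin{corollary}\label{cor:CI}
Under the conditions of Theorem~\ref{thm:CLT} with $\sigma_1,\sigma_2>0$, the interval $\rho_{mn}\pm t_{b-1,1-\alpha/2}\,\hat s/\sqrt b$ covers $\rho$ with probability tending to $1-\alpha$. Here $t_{b-1,1-\alpha/2}$ is the Student quantile.
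\end{corollary}

\begin{proof}
The variables $(\rho^{(l)}-\rho)/(\sqrt b\,\sigma_{mn})$ are independent and asymptotically standard normal. The linear statistics of the batches average to $S_{mn}$, so $\rho_{mn}=b^{-1}\sum_l\rho^{(l)}+o_P(\sigma_{mn})$. By continuous mapping, $\sqrt b(\rho_{mn}-\rho)/\hat s$ converges to the Student law with $b-1$ degrees of freedom.
\end{proof}

\subsection{Sharpness of the Moment Conditions}\label{sec:sharp}

The results of this subsection are proved in Appendix~\ref{app:sharp}. The first shows that the exponent $3/2$ decides the rate in each individual model of a natural class. It applies, for instance, to the smoothed hockey-stick function $g(z)=\log(1+e^z)$.

\begin{theorem}\label{thm:iff}
Suppose $H$ is bounded, $\E[(\E_X|\hatH|)^2]<\infty$, and $g$ is strictly convex with $g$ and $g'$ Lipschitz. Then
\[
\E|\rho_{mn}-\rho|=\cO(\tau_{mn})\quad\text{if and only if}\quad\P(|\hatH|>t)=\cO(t^{-3/2})\ \text{ as }t\to\infty .
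\]
\end{theorem}

One might hope to pass below $3/2$ by self-normalization, truncation of the weights or bias correction. The next theorem rules this out in the worst case. Call $\hat\rho$ a \emph{recycling estimator} if it is a possibly randomized function of $Y_1,\dots,Y_m$ and of the entire functions $H(\cdot,Y_1),\dots,H(\cdot,Y_m)$. It may use $g$, $f$, $\ft$ and the law of $X$.

\begin{theorem}\label{thm:minimax}
Let $1<p<3/2$, and let $g(z)$ be $\1\{z\ge0\}$, $z^+$ or $\sin z$. There are a law of $X$, a conditional density $f$ and a family $\mathcal F$ of losses with $|H|\le2$ almost surely, such that the following holds with $\ft=\bar f$. Every $H\in\mathcal F$ satisfies Assumption~\ref{as:A} or~\ref{as:B} with exponent $p$, and
\[
\sup_{H\in\mathcal F}\MSE(\brho_{mm})=\cO(m^{2-2p}).
\]
For every $\epsilon>0$ and all large $m$, every recycling estimator satisfies
\[
\sup_{H\in\mathcal F}\MSE(\hat\rho)\ge m^{2-2p-\epsilon}.
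\]
\end{theorem}

For quadratic growth, the critical exponent of the GNS estimator is larger.

\begin{proposition}\label{prop:85}
Let $g(z)=z^2$ and $n=m$. There is a model with $\sigma_1,\sigma_2>0$ that satisfies Assumption~\ref{as:D}, except that $\E|\xi|^s<\infty$ holds only for $s<8/5$, and in which $(\rho_{mn}-\rho)/\sigma_{mn}$ does not converge to $\cN(0,1)$.
\end{proposition}

\section{Examples}\label{sec:examples}

We compute the moments of the likelihood ratio in three designs. Statements about normal limits presume $\sigma_1,\sigma_2>0$.

\subsection{Marginal Sampling in the Black--Scholes Model}

In the first experiment of \citet{ZFLW22}, the risk horizon is step $12$ of $200$ equal steps and $\ft=\bar f$. The weight $w$ is then the ratio of a standard bivariate normal density with correlation $\varrho=\sqrt{12/13}$ to the product of its marginals. For $s>1$, the Gaussian integral $\E w^s$ is finite exactly when $s/(1+\varrho)>s-1$, that is, when $s<1+1/\varrho\approx2.04$. So $w$ has no fourth moment.

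The loss has all moments in the original model. By H\"older's inequality, $\E|\hatH|^s<\infty$ for some $s>2$ and $\E[L^2\xi^2]<\infty$. Thus Theorem~\ref{thm:CLT} applies to the quadratic risk function. Theorems~\ref{thm:MSE} and~\ref{thm:CLT} both apply to the hockey-stick and indicator functions at almost every threshold.

\subsection{Scenarios with Exponential Tails}

Let $X$ have density $e^{-|x|}/2$, let $f(\cdot|x)$ be the $\cN(x,1)$ density, and let $\ft=\bar f$. Since $\bar f(y)$ lies between two positive multiples of $e^{-|y|}$, the moment $\E w^s$ is comparable to $\int e^{-(2-s)|x|}\dd x$. It is finite exactly when $s<2$. If $|H|$ is bounded and bounded away from zero, then $\E\hatH^2=\infty$, while \eqref{eq:M} holds with $p=3/2$. Using this factor as $W$ in the additive model gives an example of Assumption~\ref{as:B} with infinite-variance weights.

\subsection{Sampling from a Reference Scenario}

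Let $X\sim\cN(0,v)$, let $f(\cdot|x)$ be the $\cN(x,1)$ density, and take $\ft=f(\cdot|0)$, as in the designs of \citet{FL21}. Then $\E w^s=\E\exp\{s(s-1)X^2/2\}$, which is finite exactly when $s(s-1)v<1$. Suppose again that $|H|$ is bounded and bounded away from zero. A fourth moment requires $v<1/12$, and a second moment requires $v<1/2$. On the other hand, $\E_Xw$ is the ratio of the $\cN(0,1+v)$ and $\cN(0,1)$ densities, which is square integrable exactly when $v<1$. So \eqref{eq:M} holds with $p=3/2$, and $\E|\hatH|^{8/5}<\infty$, for all $v<1$.

\section{Conclusions}\label{sec:conclusion}

Sample recycling can reach the canonical Monte Carlo rate when the conditional expectation estimator has infinite variance. A second moment is needed only for the output averaged over scenarios. For Lipschitz risk functions, and for the indicator in smooth models, the critical moment of the output itself is $3/2$. As in \citet{ZFLW22}, the budget here counts inner samples, and the estimator still evaluates $mn$ weights. Our lower bound concerns samples drawn from a given density. It does not limit procedures that choose where to sample.

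\appendix

\section{Proofs for results in Section~\ref{sec:inner}}\label{app:inner}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The inequality of \citet{vBE65} states that $\E|\sum_jZ_j|^p\le2\sum_j\E|Z_j|^p$ for independent centered real variables and $1\le p\le2$. Let the $Z_j$ be i.i.d.\ with $\E|Z_1|^p<\infty$, and let $\bar Z_m$ be their average. Then $m^{p-1}\E|\bar Z_m|^p\le2\E|Z_1|^p$.

Given $\epsilon>0$, write $Z_1=Z'+Z''$ with both parts centered, $Z'$ bounded and $\|Z''\|_p\le\epsilon$. Then
\[
m^{1-1/p}\|\bar Z_m\|_p\le m^{1/2-1/p}\|Z'\|_2+2\epsilon .
\]
Since $p<2$, it follows that $m^{p-1}\E|\bar Z_m|^p\to0$. Apply these two facts to $Z_j=\zeta(W,Y_j)(v)$ for fixed $(W,v)$. Integrating over $(W,v)$ gives the first claim, and dominated convergence gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Define $V_m'$ as $V_m$, with $\bz_m$ replaced by $m^{-1}\sum_{j\ge2}\zeta(W,Y_j)$. The Efron--Stein inequality \citep[Theorem~3.1]{BLM13} bounds the variance of a function of independent variables by the sum, over coordinates, of its expected conditional variances given the other coordinates. Since $V_m$ is symmetric and $V_m'$ does not depend on $Y_1$, it gives $\Var[V_m]\le m\,\E(V_m-V_m')^2$.

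Put $N_m=\|\bz_m\|+\|\zeta(W,Y_1)\|/m$. The upper limits of the integrals in $V_m$ and $V_m'$ are at most $N_m$, and they differ by at most $\|\zeta(W,Y_1)\|/m$. Hence
\[
m|V_m-V_m'|\le B_m:=\E_W\big[\|\zeta(W,Y_1)\|\,\eta(W,N_m)\big]\le c\,\E_W\|\zeta(W,Y_1)\| .
\]
This proves the explicit bound. By Lemma~\ref{lem:mean}, $N_m\to0$ in probability, so $\eta(W,N_m)\to0$ in probability. Dominated convergence gives $\E B_m\to0$. As $B_m$ is dominated by a fixed square integrable variable, $\E B_m^2\to0$ as well.
\end{proof}

\section{Proofs of Lemma~\ref{lem:ae} and Proposition~\ref{prop:lin}}\label{app:lin}

\begin{proof}[Proof of Lemma~\ref{lem:ae}]
The function $t\mapsto\E[1+|\xi|^s;L\le t]$ is bounded and nondecreasing. Condition (I) holds wherever it has a finite derivative, hence almost everywhere.

Let $\nu_t$ be a regular conditional law of $\xi(X,\cdot)\in\cH$ given $L=t$. Since $\cH$ is separable, there is a countable family of bounded continuous functions, including the constant $1$, that determines weak convergence of finite measures. For each $\varphi$ in this family, the Lebesgue differentiation theorem for finite signed measures shows that $t\mapsto\E[\varphi(\xi(X,\cdot));L\le t]$ has derivative $f_L(t)\int\varphi\dd\nu_t$ almost everywhere. Outside the union of these countably many null sets, (II) holds with $\nu=f_L(x_0)\nu_{x_0}$.
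\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin} under Assumption~\ref{as:A}]
Here $R_m=\E_Xr(L,\Delta_m)$. Put
\[
\eta(\ell,t)=2\sup_{0<|\delta|\le2t}|r(\ell,\delta)|/|\delta| .
\]
This is nondecreasing in $t$ and at most $4\Lambda$. Differentiability gives $\eta(L,0+)=0$ almost surely. Moreover
\[
|r(\ell,\delta)|\le\frac{|\delta|}2\,\eta(\ell,|\delta|/2)\le\int_0^{|\delta|}\eta(\ell,t)\dd t\le|\delta|\,\eta(\ell,|\delta|)\le2^p\kappa(\ell)|\delta|^p .
\]
Thus $|R_m|\le V_m:=\E_X\int_0^{|\Delta_m|}\eta(L,t)\dd t$, and Lemma~\ref{lem:var} gives $\Var[V_m]=o(m^{-1})$.

If $\E[\kappa(L)|\xi|^p]<\infty$, then Lemma~\ref{lem:mean} applied to $\kappa(L)^{1/p}\xi$ gives $\E V_m=o(m^{1-p})$. If $\E\xi^2<\infty$, then $\E V_m\le\|\Delta_m\|_2\,\|\eta(L,|\Delta_m|)\|_2=o(m^{-1/2})$ by bounded convergence. Since $p\le3/2$, we get $\|V_m\|_2=o(m^{1-p})$ in both cases.
\end{proof}

For the indicator function, the estimator depends only on $L-x_0$ and $\xi$. We may therefore take $x_0=0$ in the rest of this appendix. Assumption~\ref{as:B} is handled by a deterministic bound on how far a perturbation can move a level crossing.

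\begin{lemma}\label{lem:cross}
Let $g(u)=\1\{u\ge0\}$ and $1<p\le3/2$. Let $q:[-1,1]\to[0,K]$ be measurable with $|q(u)-q(0)|\le K|u|^{1/2}$. For every absolutely continuous $z$, with the norm \eqref{eq:norm} for $a=1$,
\[
\Big|\int_{-1}^1\big(g(u+z(u))-g(u)\big)q(u)\dd u-q(0)z(0)\Big|\le4K\min\{\|z\|,\|z\|^p\}.
\]
\end{lemma}

\begin{proof}
If $\|z\|\ge1$, the left side is at most $2K+K|z(0)|\le3K\|z\|$. Suppose $\|z\|<1$ and put $z_0=z(0)$. With the constant $z_0$ in place of $z(u)$, the left side equals $|\int_{-z_0}^0(q(u)-q(0))\dd u|\le K\|z\|^p$. It remains to bound the measure of the set $D$ of $u\in[-1,1]$ with $g(u+z(u))\ne g(u+z_0)$.

By H\"older's inequality,
\[
|z(u)-z_0|\le\|z\|\,|u|^{1/(4p)}|u|^{1-1/p}\le\|z\|\,|u|^{p-1},
\]
because $1-3/(4p)\ge p-1$ for $1<p\le3/2$. For $u\in D$ we have $|u+z_0|\le|z(u)-z_0|$. This first gives $|u|\le2\|z\|$, and then $|u+z_0|\le2^{p-1}\|z\|^p$. So $D$ has measure at most $2^p\|z\|^p\le3\|z\|^p$.
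\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin} under Assumption~\ref{as:B}]
Dividing $L$ and $\xi$ by $a$ leaves $R_m$ unchanged and changes only the constants in the assumption. So let $a=1$.

The map $z\mapsto(z(0),z')$ identifies \eqref{eq:norm} with the norm of $L^p(\beta)$, where $\beta$ consists of an atom and the measure $|v|^{-1/4}\dd v$. For every $u$, the variable $\zeta(W,Y)(u)$ is centered in $Y$. By Fubini's theorem, so is its derivative for almost every $(W,u)$. Hence Proposition~\ref{prop:inner} applies to $\zeta$.

By (I), the scenarios with $|L|\le1$ contribute
\[
\E_W\int_{-1}^1\big(g(u+\bz_m(u))-g(u)\big)q(u,W)\dd u
\]
to $\E_Xg(L_m)-\rho$. Also $\avgj\psi(Y_j)=\E_W[q(0,W)\bz_m(0)]$. A scenario with $|L|>1$ contributes only if $|\Delta_m|\ge1$. By Lemma~\ref{lem:cross},
\[
|R_m|\le4K\,\E_W\min\{\|\bz_m\|,\|\bz_m\|^p\}+\E_X\min\{|\Delta_m|,|\Delta_m|^p\}.
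\]
Both terms are $o(m^{1-p})$ in $L^2$ by Proposition~\ref{prop:inner}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin} under Assumption~\ref{as:C}]
By (I) there is a constant $C_0$ such that
\begin{equation}\label{eq:C0}
\E[1+\xi^2+|\xi|^s;|L|\le h]\le C_0h\quad\text{for all }h>0 .
\end{equation}
In particular $\P(L=0)=0$, and $\xi(X,\cdot)\in\cH$ almost surely. Weak convergence gives $\int(1+\|e\|_\cH^2)\,\nu(\mathrm de)\le C_0$, so $\psi$ is well defined.

For $e\in\cH$ let $Z_m(e)=m^{-1/2}\sum_je(Y_j)$. This is a linear isometry from $\cH$ into $L^2(\P)$. On $\R\times\cH$, let $\mu_m$ be $\sqrt m$ times the law of $(\sqrt mL,\xi(X,\cdot))$, and let $\mu$ be the product of Lebesgue measure and $\nu$.

Let $\Theta$ be a function of $Y_1,\dots,Y_m$, with $|\Theta|\le1$ if $s=2$ and $\|\Theta\|_2\le1$ if $s>2$. Put
\[
F(u,e)=\E\big[\Theta\big(g(u+Z_m(e))-g(u)\big)\big].
\]
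Since $\int(g(u+z)-g(u))\dd u=z$, we have $\int F\dd\mu=\int\E[\Theta Z_m(e)]\,\nu(\mathrm de)=\E[\Theta Z_m(\psi)]$. Therefore
\[
\sqrt m\,\E[\Theta R_m]=\int F\dd\mu_m-\int F\dd\mu .
\]
By duality, it suffices to show that this tends to zero uniformly in $\Theta$. We split the integrals at $|u|=M$.

\emph{Step 1: the strip $|u|\le M$.} By (II), $\mu_m(I\times A)\to\mu(I\times A)$ for every bounded interval $I$ and every $\nu$-continuity set $A$. So the restrictions of $\mu_m$ to the strip converge weakly to that of $\mu$. On a separable metric space, weak convergence is uniform over functions with a given supremum bound and Lipschitz constant \citep[Theorem~11.3.3]{Du02}. This extends to finite measures by normalization.

For $\epsilon>0$, let $g_\epsilon(u)=\min\{1,(1+u/\epsilon)^+\}$ and $\chi_\epsilon(u)=(2-|u|/\epsilon)^+$. Then $|g-g_\epsilon|\le\chi_\epsilon$ and $\int\chi_\epsilon=4\epsilon$. Define $F_\epsilon$ as $F$ with $g_\epsilon$ in place of $g$, and put
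\[
G_\epsilon(u,e)=\E\big[|\Theta|\big(\chi_\epsilon(u+Z_m(e))+\chi_\epsilon(u)\big)\big].
\]
By the isometry, $F_\epsilon$ and $G_\epsilon$ are bounded and Lipschitz, with constants depending only on $\epsilon$. Also $|F-F_\epsilon|\le G_\epsilon$ and $\int G_\epsilon\dd\mu\le8\epsilon\,\nu(\cH)$. Hence
\[
\limsup_{m\to\infty}\ \sup_\Theta\Big|\int_{|u|\le M}F\dd(\mu_m-\mu)\Big|\le16\epsilon\,\nu(\cH).
\]
As $\epsilon$ is arbitrary, the left side is zero.

\emph{Step 2: the tail of $\mu$.} We have
\[
\int_{|u|>M}|F(u,e)|\dd u\le\omega_M(e):=\sup_m\big\|(|Z_m(e)|-M)^+\big\|_2\le\|e\|_\cH .
\]
For bounded $e$, the fourth moments of $Z_m(e)$ are bounded in $m$, so $\omega_M(e)\to0$ as $M\to\infty$. This extends to all $e$ because $\omega_M$ is $1$-Lipschitz. By dominated convergence, $\int\omega_M\dd\nu\to0$.

\emph{Step 3: the tail of $\mu_m$.} We have $\int_{|u|>M}|F|\dd\mu_m\le\E[|\Theta|J]$, where
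\[
J=\sqrt m\;\P_X\big(|\Delta_m|\ge|L|>M/\sqrt m\big).
\]
For $\gamma>1$ and $h>0$, Fubini's theorem and \eqref{eq:C0} give
\begin{equation}\label{eq:tail}
\E\big[|\xi|^s|L|^{-\gamma};|L|>h\big]\le\int_h^\infty\gamma t^{-\gamma-1}C_0t\dd t=\frac{C_0\gamma}{\gamma-1}h^{1-\gamma}.
\end{equation}
If $s=2$, Chebyshev's inequality given $X$ and \eqref{eq:tail} yield
\[
\E J\le m^{-1/2}\,\E\big[\xi^2L^{-2};|L|>M/\sqrt m\big]\le2C_0/M .
\]
Now let $s>2$. For every measurable set $A$ of scenarios,
\begin{equation}\label{eq:square}
\P(X\in A)^2\le2C_0\,\E[|L|;X\in A].
\end{equation}
Indeed, for an independent copy $X'$, the left side is at most $2\P(X\in A,|L(X')|\le|L(X)|)$, and $\P(|L|\le h)\le C_0h$. The Marcinkiewicz--Zygmund inequality gives $\E[|\Delta_m|^s\mid X]\le C_sm^{-s/2}\E[|\xi|^s\mid X]$. Apply \eqref{eq:square} given the inner samples, and then \eqref{eq:tail} with $\gamma=s-1$:
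\[
\E J^2\le2C_0m\,\E\big[|\Delta_m|^s|L|^{1-s};|L|>M/\sqrt m\big]\le Cm^{1-s/2}(M/\sqrt m)^{2-s}=CM^{2-s}.
\]
In both cases $\E[|\Theta|J]\to0$ as $M\to\infty$, uniformly in $m$ and $\Theta$. Letting $m\to\infty$ and then $M\to\infty$ finishes the proof.
\end{proof}

Inequality \eqref{eq:square} also gives the indicator case of Theorem~4.4 in \citet{ZFLW22} from part of their Assumption~4.1 alone. Suppose $(L,\sqrt m\Delta_m)$ has a density at $(\ell,z)$ bounded by $\bar p_m(z)$, with $\sup_m\int(1+z^2)\bar p_m(z)\dd z<\infty$. Then $\P(|L|\le h)\le C_0h$ for some $C_0$, so \eqref{eq:square} holds. Conditioning on the inner samples,
\[
\MSE(\rho_{mn})\le\frac1{4n}+\E\big[\P_X(|\Delta_m|\ge|L|)^2\big]\le\frac1{4n}+2C_0\E[|L|;|L|\le|\Delta_m|]\le\frac1{4n}+\frac{2C_0}m\int z^2\bar p_m(z)\dd z .
\]

\section{Proofs for results in Section~\ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
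Choose $c>0$ with $2|H|\le c$. Then $|L|\le c$ and $\E[|\xi|\mid X]\le c$, and the tail condition is the same for $\hatH$ and $\xi$. Write $\xi_j=\xi(X,Y_j)$. By convexity $r\ge0$, so the bias $b_m=\E r(L,\Delta_m)$ of $\rho_{mn}$ equals $\E|Q_{mn}|$.

\emph{Sufficiency.} Add the terms $\xi_j/m$ to $L$ one at a time and expand $g$ at each step. The linear terms have mean zero, and $r(\ell,\delta)\le C\min\{\delta^2,|\delta|\}$. Hence
\[
b_m\le C\,\E\min\{\xi^2/m,|\xi|\}=C\int_0^m\frac{2t}m\P(|\xi|>t)\dd t+C\int_m^\infty\P(|\xi|>t)\dd t=\cO(m^{-1/2}).
\]
The tail condition also gives $\E|\xi|^{4/3}<\infty$, so $\|U_{mn}\|_{4/3}=\cO(\tau_{mn})$ as in the proof of Theorem~\ref{thm:CLT}. Since $\|S_{mn}\|_2=\cO(\tau_{mn})$, the claim follows from \eqref{eq:dec2}.

\emph{Necessity.} Taking $n=m$ gives $b_m=\cO(m^{-1/2})$. The events
\[
A_j=\Big\{|\xi_j|>4cm,\ \sum_{l\ne j}|\xi_l|\le2cm\Big\},\qquad j=1,\dots,m,
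\]
are disjoint, and $|\Delta_m|\ge2c$ on each. Conditional independence and Markov's inequality given $X$ show that $\P(A_j)\ge\P(|\xi|>4cm)/2$.

By strict convexity and compactness, $r(\ell,\pm2c)\ge c'>0$ for $|\ell|\le c$. By convexity the same bound holds for $r(\ell,\delta)$ with $|\delta|\ge2c$. So $b_m\ge c'm\,\P(|\xi|>4cm)/2$, and hence $\P(|\xi|>4cm)=\cO(m^{-3/2})$. Monotonicity extends this to real arguments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use two priors with matching moments, following \citet{LNS99} and, for large alphabets, \citet{WY16}.

\emph{The model.} Let $X=(U,W)$ have independent components. The variable $U$ has density $(1-|u|)^+$, and
\[
\P(W=k)=\pi_k\propto\big(k\log^2(k+1)\big)^{-1/(2-p)},\qquad k\ge1 .
\]
Under $f(\cdot|X)$, the inner sample is $Y=(W',V)$ with $W'=W$ and $V$ uniform on $[0,1]$. For $\ft=\bar f$ we get $w=\1\{W'=W\}/\pi_W$. Thus $\E_Ww=1$ and $\E w^p=\sum_k\pi_k^{2-p}<\infty$.

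Let $\mathcal F$ consist of all $H=U+h(W',V)$ with $h$ measurable and $\{-1,1\}$-valued. With $\theta_k=\int_0^1h(k,v)\dd v$,
\[
L=U+\theta_W,\qquad\rho=\sum_k\pi_kG(\theta_k),\qquad G(\theta)=\E g(U+\theta).
\]
This is an additive model, so Assumption~\ref{as:B} holds for the indicator. Assumption~\ref{as:A} holds for the other two functions, because $|\xi|\le2(1+w)$ and $\sup_\theta\E|U+\theta|^{1-p}<\infty$. All constants are uniform in $h$, so the upper bound follows from the remark after Theorem~\ref{thm:MSE}.

\emph{The priors.} The function $G$ is continuous and is not a polynomial on $[-1,1]$. Indeed, in the three cases we have $G'(\theta)=1-|\theta|$, $G''(\theta)=1-|\theta|$ and $G(\theta)=\E[\cos U]\sin\theta$, respectively.

Fix $\delta>0$ and an integer $d$ with $\delta(d+1)>(2-p)(1+\delta)$. By the Hahn--Banach and Riesz theorems, some signed measure on $[-1,1]$ annihilates all polynomials of degree at most $d$ but not $G$. Normalizing its positive and negative parts gives probability measures $\lambda_0,\lambda_1$ with equal moments up to order $d$ and $\gamma:=\int G\dd(\lambda_1-\lambda_0)>0$.

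Let $N=\lceil m^{(2-p)(1+\delta)}\rceil$, $I=\{N+1,\dots,2N\}$ and $\Pi=\sum_{k\in I}\pi_k$. Then
\[
m\pi_N=\cO(m^{-\delta}),\qquad\pi_N=\cO(\Pi/N),\qquad\Pi=m^{-(p-1)(1+\delta)-o(1)} .
\]
Divide $[0,1]$ into $M$ equal cells. Prior $i\in\{0,1\}$ sets $h(k,\cdot)=1$ for $k\notin I$. Independently for each $k\in I$, it draws $\vartheta_k\sim\lambda_i$ and then gives $h(k,\cdot)$ independent signs with mean $\vartheta_k$ on the $M$ cells.

\emph{The data do not separate the priors.} The data are equivalent to $(Y_j,h(Y_j))_{j\le m}$. Consider the event that no $k\in I$ occurs more than $d$ times among the inner samples and no two $V_j$ lie in the same cell. Fix inner samples in this event. The probability of a given pattern of signs at $k$ is then the $\lambda_i$-integral of a polynomial of degree at most $d$, so it does not depend on $i$. The total variation distance between the two laws of the data is therefore at most
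\[
N(m\pi_N)^{d+1}+m^2/M .
\]
This tends to zero if $M\ge m^3$.

\emph{The target separates the priors.} The means of $\sum_{k\in I}\pi_kG(\vartheta_k)$ under the two priors differ by $\gamma\Pi$. Its variance is $\cO(\pi_N\Pi)=\cO(\Pi^2/N)$. Also $\E(\theta_k-\vartheta_k)^2\le1/M$ and $G$ is Lipschitz, so replacing $\vartheta_k$ by $\theta_k$ changes the sum by $o(\Pi)$ in $L^1$. Hence there are numbers $a_0$ and $a_1=a_0+\gamma\Pi$ such that $|\rho-a_i|<\gamma\Pi/4$ with probability $1-o(1)$ under prior $i$.

Given $\hat\rho$, guess the prior by the nearer of $a_0$ and $a_1$. The two error probabilities of any such test sum to at least $1-o(1)$. So under one of the priors, $|\hat\rho-\rho|\ge\gamma\Pi/4$ with probability at least $1/2-o(1)$. Thus
\[
\sup_{H\in\mathcal F}\MSE(\hat\rho)\ge\Big(\frac1{32}-o(1)\Big)\gamma^2\Pi^2=m^{-2(p-1)(1+\delta)-o(1)},
\]
uniformly in $\hat\rho$. It remains to take $\delta$ with $2(p-1)\delta<\epsilon$.
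\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:85}]
Let $X=(U,T)$ and $Y=(V,\varepsilon)$, where $U,T,V$ are uniform on $[0,1)$, $\varepsilon$ is a symmetric sign, and all four are independent. Take $f(\cdot|x)=\ft$ and
\[
H=U+\varepsilon D^{-5/8},\qquad D=(V-T)\bmod1 .
\]
Then $L=U$, $\xi=\varepsilon D^{-5/8}$ and $\psi=8\varepsilon/3$. So the stated moment conditions hold and $\sigma_1,\sigma_2>0$. In \eqref{eq:dec2} we still have $U_{mm}=o_P(m^{-1/2})$, and $Q_{mm}=m^{-1}\sum_i\Delta_m(X_i)^2\ge0$.

The $m^2$ variables $D_{ij}=(V_j-T_i)\bmod1$ are uniform and pairwise independent. The number of pairs with $D_{ij}\le m^{-2}$ has mean $1$ and second moment at most $2$. So such a pair $(i,j)$ exists with probability at least $1/2$. Condition on everything except the signs, and fix such a pair. Whatever the other signs are, at least one value of $\varepsilon_j$ gives $|\Delta_m(X_i)|\ge m^{-1}D_{ij}^{-5/8}\ge m^{1/4}$. Hence $\P(Q_{mm}\ge m^{-1/2})\ge1/4$.

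Thus $(\rho_{mm}-\rho)/\sigma_{mm}$ is the sum of an asymptotically standard normal variable and a nonnegative variable that exceeds a fixed positive constant with probability at least $1/4$. The first summand is tight, so $\liminf_m\E\arctan\big((\rho_{mm}-\rho)/\sigma_{mm}\big)>0$. This excludes the limit $\cN(0,1)$.
\end{proof}

\end{document}
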